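# Secure Planning with Unknown Knowledge-State Encodings: Algorithms and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Faber, Leone, Pfeifer and Polleres showed on examples that secure (conformant) planning in their language $\mathcal K$ can sometimes be replaced by optimistic planning in a hand-written knowledge-state encoding. We ask whether somebody has to write the encoding, or whether it is enough that one exists. We consider propositional domains, and encodings that reproduce the secure plans for every initial state of knowledge.

If a deterministic domain has such an encoding with $f$ fluents, then one fixed algorithm, given neither the encoding nor $f$, finds secure plans in space polynomial in the input size and $f$. The encoding may be nondeterministic and may have any number of rules. For *cubical* domains, where the possible outcomes of an action in a world state are described by a set of literals, planning under the same promise (with $f$ in unary) is EXPTIME-complete, already with one nondeterministic fluent. With unrestricted nondeterminism it is hard for unambiguous exponential time.

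For these three classes, deciding whether a deterministic encoding with $f$ fluents exists ($f$ in unary) is complete for PSPACE, EXPTIME and EXPSPACE, respectively. Checking a given deterministic encoding is PSPACE-complete for the first two classes and EXPSPACE-complete for the third.

**Keywords:** conformant planning, computational complexity, knowledge states, secure planning, weighted automata

## 1 Introduction

A plan is *secure* if it is executable and reaches the goal whatever the initial state and the outcomes of its actions are. It is *optimistic* if it does so in at least one case. For propositional $\mathcal K$, with the plan length in binary, Eiter et al. [7] proved that optimistic planning is PSPACE-complete, whereas secure planning is NEXPTIME-complete even in deterministic domains.

They also showed a way around this gap. In [7, Section 3.4], several "bomb in the toilet" domains are rewritten so that a state records what is known about the world. An optimistic planner then finds the secure plans. The authors conclude that such problems owe their apparent difficulty to their representation by world states.

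This rewriting is done by a person who understands the domain. Later work automates it under structural conditions, such as bounded width [12]. In both cases, the gain comes from having a particular encoding at hand. This suggests the following question.

> *Suppose that a domain has a knowledge-state encoding with few fluents, but we are given only its world-state description. Is secure planning any easier?*

### 1.1 A Brief Overview of the Approach

The rules in [7, Section 3.4] remain correct if some packages are initially known to be harmless, or if the state of the toilet is initially unknown. We take this as the defining property of an encoding: it serves every initial state of knowledge.

This property makes secure planning self-reducible. A plan is secure when a fluent $x$ is unknown iff it is secure both when $x$ is known to be true and when $x$ is known to be false. To use this recursion, we need small representations of sets of plans that can be intersected and minimized cheaply.

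An encoding with $f$ fluents is essentially a nondeterministic automaton with $3^f$ states, and such automata are hard to minimize. However, the original domain, with its $n$ fluents, provides a second nondeterministic automaton, which accepts the *insecure* plans. By an argument from communication complexity, the two together force the secure plans to have a linear representation of dimension at most $3^{f(n+1)}$. Linear representations can be minimized without any knowledge of the encoding.

### 1.2 Contributions

All results concern propositional domains and encodings in the above sense. In the decision problems, $f$ is written in unary.

**(1)** For deterministic domains, we give a planner whose space consumption is polynomial in the input size and in the number of fluents of the *best possible* encoding.

**(2)** We determine what happens when actions may leave fluents open, as in `total clogged after dunk(P)`. For the resulting class of cubical domains, planning with an unknown $f$-fluent encoding is EXPTIME-complete.

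**(3)** We settle the complexity of checking a deterministic encoding, and of deciding whether one with $f$ fluents exists, for deterministic, cubical and general domains.

**(4)** We show that our hypotheses matter. Planning becomes hard for unambiguous exponential time if nondeterminism is unrestricted, or if the encoding has to serve only one initial state of knowledge.

### 1.3 Structure of the Paper

Section 2 defines encodings. Section 3 states the problems and summarizes the results, which are proved in Section 4. Section 5 discusses related work, and Section 6 concludes.

## 2 Knowledge-State Encodings

### 2.1 Domains and Plans

We use the syntax and transition semantics of $\mathcal K$ from [7, Section 2]. As intended there, rules with an `after` part do not constrain initial states.

A *domain* $W$ consists of a propositional action description without initial state constraints and a goal, which is a conjunction of fluent literals and default-negated fluent literals. We write $|W|$ for its size and $n\ge1$ for its number of fluents. A plan is a word over the alphabet $\Sigma$ of all sets of actions, so concurrency is allowed.

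A *knowledge state* is a consistent set of fluent literals, and there are $3^n$ of them. It is *complete* if it decides every fluent. A *world state* is a complete knowledge state that satisfies all static rules, read as implications. Let $\mathrm{succ}(s,A)$ be the set of all $s'$ such that $\langle s,A,s'\rangle$ is a legal transition. Legality can be tested in polynomial time [7, Lemma 5.1].

For a knowledge state $c$, let $[c]$ be the set of world states containing $c$. These are the legal initial states if the `initially` section consists of the facts $c$ and a `total` statement for every fluent. We call $c$ *satisfiable* if $[c]\neq\emptyset$.

**Definition 2.1** $W$ is a *world-state domain* if all successors of world states are world states. Such a domain is

- *deterministic* if $|\mathrm{succ}(s,A)|\le1$ for all world states $s$ and all $A\in\Sigma$;
- *cubical* if each nonempty set $\mathrm{succ}(s,A)$, for a world state $s$, equals $[d]$ for some knowledge state $d$.

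Deterministic domains are cubical. In a cubical domain we can always take for $d$ the set $d(s,A)$ of literals common to all successors.

For a world state $s$, let $L(s)$ be the set of plans $w$ such that no trajectory from $s$ along $w$ gets stuck and all of them end in the goal. Put
$$L(c)=\bigcap_{s\in[c]}L(s).$$
For satisfiable $c$, this is the set of secure plans, of all lengths, in the sense of [7, Definition 2.16]. Otherwise it is $\Sigma^*$.

### 2.2 Encodings

A domain $E$ *accepts* a plan $w$ from a set of its knowledge states if some trajectory along $w$ leads from one of them to the goal of $E$. Thus acceptance is optimistic.

**Definition 2.2** An *encoding* of a world-state domain $W$ consists of

- a domain $E$ with the same actions, but with its own fluents and goal, and
- a set $\iota(c)$ of knowledge states of $E$ for every satisfiable knowledge state $c$ of $W$,

such that $E$ accepts exactly $L(c)$ from $\iota(c)$. The encoding is *deterministic* if $|\iota(c)|\le1$ for all $c$ and every knowledge state of $E$ has at most one successor under each action set.

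We count only the fluents of $E$. Its number of rules and the complexity of $\iota$ are unrestricted.

**Example 2.1** Take the sequential bomb in the toilet domain with uncertain clogging [7, Section 3.3]. Make both signs of each fluent inertial, omit `unsafe` and the initial state constraints, and ask for all literals `-armed(P)`. This domain is cubical but not deterministic. The rules of [7, Section 3.4], with the same goal and started with the literals in $c$, give a deterministic encoding.

**Example 2.2** Suppose that the actions, executed one at a time, have the form $x:=x\oplus y$. The states possible after a plan form an affine subspace of $\mathbb F_2^n$. There are $2^{O(n^2)}$ such subspaces, so Lemma 4.1 below gives a deterministic encoding with $O(n^2)$ fluents. This holds even if all fluents are unknown and each influences every other.

## 3 Complexity of Knowledge-State Encodings

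### 3.1 Main Problems Studied

In each problem, $W$ is a world-state domain, $f\ge1$ is written in unary, and $i$ is written in binary.

**Encodable Planning** Given $W$, a satisfiable $c$, and numbers $i$ and $f$, with the promise that $W$ has an encoding with $f$ fluents, decide whether $L(c)$ contains a plan of length $i$.

**Encoding Existence** Given $W$ and $f$, decide whether $W$ has a deterministic encoding with $f$ fluents.

**Encoding Checking** Given $W$, a domain $E$, and a Boolean circuit $\iota$ that returns at most one state for each $c$, decide whether $E$ and $\iota$ form a deterministic encoding of $W$.

UEXP denotes the class of languages accepted in nondeterministic exponential time with at most one accepting computation per input. Thus $\mathrm{EXPTIME}\subseteq\mathrm{UEXP}\subseteq\mathrm{NEXPTIME}$.

### 3.2 Overview of Results

| Domain | Encodable Planning | Encoding Existence | Encoding Checking |
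|---|---|---|---|
| deterministic | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| cubical | EXPTIME-complete | EXPTIME-complete | PSPACE-complete |
| general | UEXP-hard, in NEXPTIME | EXPSPACE-complete | EXPSPACE-complete |

Table 1: Complexity results (propositional case).

The lower bounds for Encodable Planning hold even if a deterministic encoding with $2n+1$ fluents is promised. The NEXPTIME upper bound is [7, Theorem 5.6]. That entry is the only one whose bounds do not match.

**Effect of not knowing the encoding** Given an encoding and its initial states, planning is optimistic planning and hence in PSPACE. For deterministic domains, withholding the encoding does not change this class.

**Effect of nondeterministic actions** Without the promise, nondeterminism does not affect the complexity of secure planning at binary plan length [7]. With the promise, one `total` fluent raises it from PSPACE to EXPTIME.

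**Implications for implementation** For deterministic domains, Encodable Planning reduces in polynomial time to classical planning. For cubical domains no such reduction exists unless PSPACE = EXPTIME, but a proposed deterministic encoding can still be verified in polynomial space.

## 4 Derivation of Results

We begin with four lemmas. The *residuals* of a language $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$.

**Lemma 4.1** *Consider the distinct nonempty residuals of all languages $L(c)$ with $c$ satisfiable. Suppose that $a$ of them contain the empty plan $\varepsilon$ and $b$ do not. Then $W$ has a deterministic encoding with $f$ fluents iff some goal over $f$ fluents holds in at least $a$ knowledge states and fails in at least $b$. In particular, $a+b\le3^f$ is necessary and $a+b\le3^{f-1}$ is sufficient.*

**Proof.** In a deterministic encoding, a nonempty residual $u^{-1}L(c)$ is the language accepted from the state that $u$ reaches from $\iota(c)$. Distinct residuals need distinct states, and such a state satisfies the goal iff its residual contains $\varepsilon$.

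Conversely, assign distinct states $e_R$ to the nonempty residuals $R$, so that $e_R$ satisfies the goal iff $\varepsilon\in R$. Let $\delta(e,A)$ list the members of $e\cup A$, followed by all other fluent literals and actions under `not`. Make every action executable. If $R'=A^{-1}R$ is nonempty, add the rules
$$\texttt{caused } l \texttt{ after } \delta(e_R,A)\qquad(l\in e_{R'}).$$
For all other pairs $(e,A)$, add `caused false after` $\delta(e,A)$. Put $\iota(c)=\{e_{L(c)}\}$, or $\iota(c)=\emptyset$ if $L(c)$ is empty. This is a deterministic encoding. For the sufficient condition, take a single literal as the goal. □

Let $\chi_c:\Sigma^*\to\mathbb F_2$ be the characteristic function of $L(c)$. If $c$ is incomplete and $x$ is its first undecided fluent, put $c^+=c\cup\{x\}$ and $c^-=c\cup\{\neg x\}$.

**Lemma 4.2** *If $W$ is cubical, then $(\chi_c)_c$ is the only family of functions $h_c:\Sigma^*\to\mathbb F_2$ that satisfies the following equations for all $w$ and $A$.*

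1. *If $c$ is incomplete, then $h_c(w)=h_{c^+}(w)\,h_{c^-}(w)$.*
2. *If $c$ is complete but not a world state, then $h_c(w)=1$.*
3. *If $s$ is a world state, then $h_s(\varepsilon)=1$ iff $s$ satisfies the goal. Moreover, $h_s(Aw)=h_{d(s,A)}(w)$ if $\mathrm{succ}(s,A)\ne\emptyset$, and $h_s(Aw)=0$ otherwise.*

**Proof.** The $\chi_c$ satisfy the equations because $[c]=[c^+]\cup[c^-]$ and every nonempty $\mathrm{succ}(s,A)$ equals $[d(s,A)]$. Uniqueness follows by induction on the plan length and, for equal length, on the number of undecided fluents. □

The *rank* of $h:\Sigma^*\to\mathbb F_2$ is the rank over $\mathbb F_2$ of its Hankel matrix $(h(uv))_{u,v\in\Sigma^*}$. Let $\rho(W)$ be the maximum of $1$ and the ranks of all $\chi_c$.

The analysis of our planners uses the encoding only through the next lemma. Its proof applies the halving argument of Aho, Ullman and Yannakakis [1].

**Lemma 4.3** *If $W$ has an encoding with $f$ fluents, then $\rho(W)\le3^{f(n+1)}$.*

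**Proof.** For unsatisfiable $c$ the rank is $1$, so let $c$ be satisfiable. A *rectangle* is a product of a set of rows and a set of columns.

Each knowledge state $e$ of the encoding gives the rectangle
$$\{u\mid u\text{ can lead from }\iota(c)\text{ to }e\}\times\{v\mid v\text{ is accepted from }e\}.$$
The union of these $p=3^f$ rectangles is exactly the set of ones in the Hankel matrix of $\chi_c$.

Each world state $s$ of $W$ gives the rectangle
$$\{u\mid u\text{ can lead from }[c]\text{ to }s\}\times\{v\mid v\notin L(s)\}.$$
Add the rectangle consisting of all rows $u$ that can get stuck from $[c]$. The union of these at most $2^n+1$ rectangles is exactly the set of zeros.

Let $R(q)$ be the supremum of the ranks of submatrices that meet at most $q$ zero-rectangles. Then $R(0)\le1$. For $q\ge1$, take such a submatrix and restrict all rectangles to it, discarding the empty ones.

A one-rectangle cannot share both a row and a column with a zero-rectangle. Hence either the full strip of its rows or the full strip of its columns meets at most $\lfloor q/2\rfloor$ zero-rectangles. Choose such a strip for each one-rectangle, and delete these strips in turn. Each deletion lowers the rank by at most $R(\lfloor q/2\rfloor)$, and only zeros remain. Therefore
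$$R(q)\le p\,R(\lfloor q/2\rfloor).$$
Since $2^n+1<2^{n+1}$, the whole matrix has rank at most $p^{n+1}$. □

A *representation* of $h$ of dimension $d$ consists of a row vector $\alpha$, matrices $M_A\in\mathbb F_2^{d\times d}$ for $A\in\Sigma$, and a column vector $\beta$, such that $h(w)=\alpha M_w\beta$. Here $M_w$ is the product of the matrices along $w$, and we allow $d=0$. We use three standard facts (cf. [9]).

- The dimension is at least the rank, because $h(uv)=(\alpha M_u)(M_v\beta)$.
- Direct sums and Kronecker products represent pointwise sums and products.
- If $h\ne0$, then $h(w)=1$ for some $w$ with $|w|<d$. Such a word is found in polynomial time by growing a basis of the vectors $\alpha M_w$ in breadth-first order.

We also use the usual composition of space-bounded transducers. A pipeline of $t$ stages, each with workspace $S$ and output length $2^{O(S)}$, can be run in space $O(tS)$ by recomputing intermediate bits on demand.

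Over $\mathbb Q$, parallel minimization of representations is due to Kiefer, Marušić and Worrell [9]. We include a proof of what we need over $\mathbb F_2$.

**Lemma 4.4** *Let a representation of $h$ of size $N$ be given.*

*(a) A representation whose dimension equals the rank of $h$ can be computed in space $O(\log^3N)$.*

*(b) Given $i$, one can output a word $w$ of length $i$ with $h(w)=1$, or report that none exists, in space polynomial in $\log N+\log(i+1)$. This can also be done in time polynomial in $N$ and $i$.*

**Proof.** Matrix rank over $\mathbb F_2$ is computable in uniform $\mathrm{NC}^2$ [10], and hence in space $O(\log^2N)$. Within this space we can select a basis from a list, by keeping the members that increase the rank. We can also invert a matrix by cofactors, since a determinant over $\mathbb F_2$ is a rank test.

(a) Let $U_j$ be the span of the matrices $M_w$ with $|w|\le j$. The pairwise products of a basis of $U_j$ span $U_{2j}$, and the sequence is constant from $j=d^2$ on. Thus $O(\log N)$ rounds of multiplication and basis selection give matrices $B_1,\dots,B_r$ that span all $M_w$.

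Let $Y$ be the span of the vectors $\alpha B_j$, and let $Z$ be the span of the vectors $B_k\beta$. The rank of $h$ is the rank of the pairing $(y,z)\mapsto yz$ on $Y\times Z$. Select an invertible submatrix $H=PQ$ of this order from $(\alpha B_jB_k\beta)_{j,k}$, where the rows of $P$ are among the $\alpha B_j$ and the columns of $Q$ are among the $B_k\beta$. Then
$$yz=yQH^{-1}Pz\qquad(y\in Y,\ z\in Z),$$
since otherwise $y$ and $z$ would extend $H$ to a larger invertible matrix.

Both $Y$ and $Z$ are invariant under the $M_A$. We may therefore insert $QH^{-1}P$ between all consecutive factors of $\alpha M_w\beta$, from left to right. This shows that
$$\alpha'=\alpha QH^{-1},\qquad M'_A=PM_AQH^{-1},\qquad\beta'=P\beta$$
represent $h$.

(b) Use instead the span of the $M_w$ with $|w|$ exactly $j$. Keep a basis consisting of matrices $M_w$, together with their words. In $O(\log(i+1))$ rounds, each of which doubles or increments $j$, we reach $j=i$. By linearity, $h$ is nonzero on a word of length $i$ iff it is nonzero on a basis word. All intermediate outputs have size polynomial in $N$ and $i$. For the time bound, store them and use Gaussian elimination. □

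### 4.1 Planning in Deterministic Domains

**Theorem 4.5** *There is an algorithm which, given a deterministic world-state domain $W$, a satisfiable $c$ and a number $i$, outputs a plan of length $i$ in $L(c)$ or reports that none exists. If $W$ has an encoding with $f$ fluents, the algorithm uses space polynomial in $|W|+f+\log(i+1)$. If no length is given, a shortest plan is output, or $L(c)=\emptyset$ is reported, in space polynomial in $|W|+f$.*

**Proof.** Split $c$ repeatedly into $c^+$ and $c^-$. This gives a full binary tree of depth at most $n$ whose leaves are the completions of $c$. We process the tree from the leaves to the root, with one pipeline stage for each level.

The first stage lists a representation of $\chi_s$ for every leaf $s$. If $s$ is not a world state, then $\chi_s=1$. Otherwise, let $M_A$ be the adjacency matrix of the $A$-transitions between world states, let $\alpha$ indicate $s$, and let $\beta$ indicate the goal states. By determinism, this represents $\chi_s$. Its dimension is at most $2^n$, and it can be written out in space polynomial in $|W|$.

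Each later stage takes the Kronecker product for every pair of siblings and minimizes it by Lemma 4.4(a). By the first equation of Lemma 4.2, the result represents the function of their parent.

No dimension exceeds $\max(2^n,\rho)^2$, where $\rho=\rho(W)$. Hence every intermediate list has size $2^{O(|W|+\log\rho)}$. There are at most $n+1$ stages, so the pipeline produces a representation of $\chi_c$ in space polynomial in $|W|+\log\rho$.

Now apply Lemma 4.4(b). For a shortest plan, try all lengths below the dimension in increasing order. Finally, $\log\rho=O(nf)$ by Lemma 4.3. □

The proof needs less than the theorem assumes. Only the knowledge states in the tree below $c$ must have encodings, and each may have its own. The encodings may also use auxiliary actions that are erased from their plans, since this preserves the rectangle cover in Lemma 4.3.

### 4.2 Planning in Cubical Domains

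With nondeterministic actions, the third equation of Lemma 4.2 makes complete states depend on incomplete ones, so there are no leaves to start from. We instead learn all the functions $\chi_c$ simultaneously. The update step is that of the learning algorithm for multiplicity automata [2], and the equations supply the counterexamples.

**Theorem 4.6** *Given a cubical domain $W$, representations of minimum dimension for all $\chi_c$ can be computed in time polynomial in $2^{|W|}$ and $\rho(W)$. Hence Encodable Planning for cubical domains is in EXPTIME.*

**Proof.** Put $\rho=\rho(W)$. A value $\chi_c(w)$ can be computed in time polynomial in $2^{|W|}$ and $|w|$, by following the set of possible world states along $w$.

*Hypotheses.* For each $c$, keep words $u_1,\dots,u_k$ and $v_1,\dots,v_k$ such that $H=(\chi_c(u_pv_q))_{p,q}$ is invertible. Initially $k=0$, and invertibility ensures $k\le\operatorname{rank}\chi_c$. Put
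$$\pi(u)=(\chi_c(uv_1),\dots,\chi_c(uv_k))\,H^{-1},\qquad
\gamma(v)=(\chi_c(u_1v),\dots,\chi_c(u_kv))^{\mathsf T}.$$
The hypothesis $h_c$ is represented by $\alpha=\pi(\varepsilon)$, $\beta=\gamma(\varepsilon)$, and the matrices $M_A$ whose $p$-th row is $\pi(u_pA)$.

*Updates.* Call $(u,v)$ a *defect* if $\chi_c(uv)\ne\pi(u)\gamma(v)$. Appending a defect to the two lists keeps $H$ invertible, because the Schur complement is $\chi_c(uv)-\pi(u)\gamma(v)\ne0$.

If $h_c(w)\ne\chi_c(w)$, then there is a defect in which $u$ is $\varepsilon$ or some $u_pA$, and $v$ is a suffix of $w$. Otherwise we would have $\gamma(Av)=M_A\gamma(v)$ for every suffix $Av$ of $w$, and therefore
$$\chi_c(w)=\pi(\varepsilon)\gamma(w)=\alpha M_w\beta=h_c(w).$$
So each counterexample lets us increase $k$ for its state $c$.

*Counterexamples.* Test whether the hypotheses satisfy the equations of Lemma 4.2. The conditions on $\varepsilon$ are checked directly. Each of the other $O(3^n|\Sigma|)$ equations says that a function with a representation of dimension at most $\rho^2+\rho$ is zero. Thus we either verify it or find a violating word $w$ of length less than $\rho^2+\rho$.

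If all equations hold, then $h_c=\chi_c$ for all $c$ by Lemma 4.2. The dimensions are minimum, since they do not exceed the ranks. If an equation fails, then one of the at most three hypothesis values in it is wrong, because the true values satisfy it. We compute the true values, identify a wrong hypothesis, and update it.

There are at most $3^n\rho$ updates. The words $u_p$ have length at most $\rho$, and the words $v_q$ have length at most $\rho^2+\rho$. This proves the time bound. The last claim follows from Lemmas 4.3 and 4.4(b). □

### 4.3 Checking and Finding Encodings

**Theorem 4.7** *(a) Encoding Checking is in PSPACE for cubical domains and in EXPSPACE in general. (b) Encoding Existence is in PSPACE for deterministic domains, in EXPTIME for cubical domains, and in EXPSPACE in general.*

**Proof.** For the general case, use the subset automaton. Its states are the sets of world states and a rejecting sink. On $A$, a set moves to the sink if one of its members has no successor, and to the set of all successors otherwise. A set accepts if all its members satisfy the goal. This automaton accepts $L(c)$ from $[c]$, and it can be written out in exponential space.

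(a) First check by enumeration, in polynomial space, that $E$ is deterministic. In general, guess $c$ and, letter by letter, a plan on which $E$ and the subset automaton disagree. This takes exponential space.

For cubical $W$, put $h_c=1$ if $c$ is unsatisfiable. Otherwise let $h_c$ indicate the plans that $E$ accepts from $\iota(c)$. By Lemma 4.2, the proposed encoding is wrong iff this family violates an equation. Guess the equation and, letter by letter, a violating word. At most three runs of $E$ have to be followed, so polynomial space suffices. In both cases, Savitch's theorem removes the guessing.

(b) Given deterministic automata for all $L(c)$, we obtain the numbers $a$ and $b$ of Lemma 4.1 by identifying equivalent reachable states. We can then try all goals over $f$ fluents. For deterministic automata of size $N$, state equivalence and minimization reduce to graph reachability and take space $O(\log^2N)$ [6]. Applied to the subset automaton, this gives the EXPSPACE bound.

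For deterministic $W$, run a pipeline as in Theorem 4.5 with minimal deterministic automata in place of linear representations. Stage $j$ copies the automata obtained so far and adds those for all knowledge states with $j$ undecided fluents. Reject if a minimized automaton has more than $3^f+1$ states, as Lemma 4.1 permits. All intermediate outputs then have size $2^{O(|W|+f)}$, so the pipeline uses polynomial space.

For cubical $W$, run the algorithm of Theorem 4.6 and reject as soon as some $k$ exceeds $3^f$. This is correct because the rank of a language is at most its number of nonempty residuals. With this cutoff, the time bound holds with $3^f$ in place of $\rho$.

In a representation whose dimension equals the rank, the vectors $M_v\beta$ span the whole space. Hence distinct vectors $\alpha M_u$ correspond to distinct residuals. Explore these vectors for each $c$, and reject if more than $3^f+1$ appear. This produces the required automata in exponential time. □

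In the positive case, the proof of Lemma 4.1 also lets these algorithms write out the encoding.

### 4.4 Lower Bounds

An encoding must serve all knowledge states, including those that a reduction never intends to use. We control these with a parity bit.

A *register program* $\Pi$ has a $k$-bit register, a list of actions, and possibly some Boolean *coins* and *inputs*. One Boolean circuit says which register values are accepting. Another maps the register value, an action, the coins and the inputs to a new value, or rejects. Unused bit patterns are nonaccepting and reject all actions. There is a nonaccepting start value $r_0$ that no step produces. An action `init` is allowed only at $r_0$, and no other action is allowed there.

The domain $W(\Pi)$ has fluents for the register bits, their parity, the coins, the inputs and the gates, and a further fluent `done`, which is the goal. Each step executes exactly one action. There is no successor if the parity is wrong or the program rejects. Otherwise the step writes the new register value and its parity, sets `done` according to whether that value is accepting, keeps the inputs, and totalizes the coins.

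This is expressible in $\mathcal K$ in polynomial size. Combine the computations just described into one NAND circuit. For every action `a`, every gate `g` with arguments `g1`, `g2`, and every coin `z`, use

```
executable a.
caused -g if g1, g2 after a.
caused g if -g1 after a.
caused g if -g2 after a.
total z after a.
forbidden reject after a.
```

Here `reject` is the gate that signals rejection or a wrong parity. Similar rules copy the arguments into the circuit and the results out of it. The rules of [7, Definition 4.2(3)] enforce one action per step. There are no static rules, so every complete state is a world state.

The circuit can read the coins in two ways.

- If it reads their *old* values, then the successors of a state differ only in the coins, and $W(\Pi)$ is cubical.
- If it reads their *new* values, we get a general world-state domain. We use this only for programs in which rejection does not depend on the coins.

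Without coins, $W(\Pi)$ is deterministic.

A knowledge state $c$ *holds* $r$ if it fixes the register to $r$ and fixes the correct parity. If $c$ holds no value, then some member of $[c]$ has a wrong parity, so $L(c)\subseteq\{\varepsilon\}$. In all cases, $\varepsilon\in L(c)$ iff `done` belongs to $c$. The nonempty plans in $L(c)$ do not depend on what $c$ says about `done` or the gates.

Call $c$ *small* if $L(c)$ has at most $2^{k+2}$ nonempty residuals. Since $n\ge k+2$, Lemma 4.1 gives:

$(*)$ *If all knowledge states are small, then $W(\Pi)$ has a deterministic encoding with $2n+1$ fluents.*

Call a value *settled* if no step from it, or from a value reachable from it, depends on the coins or inputs. A knowledge state that holds a settled value is small, since every nonempty residual after the first step is determined by the register value.

Let $c_0$ hold $r_0$, make `done` false, and leave everything else open. Put $L_0=L(c_0)$.

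**Lemma 4.8** *There are three families of register programs without inputs, with the following properties.*

1. *$W(\Pi_1)$ is deterministic, all values are settled, and deciding $L_0\ne\emptyset$ is PSPACE-hard.*
2. *$W(\Pi_2)$ is cubical with one coin, all knowledge states are small, and deciding $L_0\ne\emptyset$ is EXPTIME-hard.*
3. *In $\Pi_3$, all values other than $r_0$ are settled, and deciding $L_0\ne\emptyset$ is EXPSPACE-hard.*

**Proof.** (1) We reduce from propositional STRIPS planning, which is PSPACE-complete [5]. The action `init` loads the initial state. The other actions are the operators and an idle action. The accepting values are the goal states.

(2) We reduce from the succinct circuit value problem. An instance describes a circuit with gates $0,\dots,N-1$, where $N=2^m$. Each gate is a constant or the NAND of two gates with smaller numbers, and a given Boolean circuit computes the description of a gate from its number. Deciding whether gate $N-1$ has value $1$ is EXPTIME-hard, by the usual computation table construction [13].

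After `init`, a plan claims values $b_{N-1},\dots,b_0$ for the gates, *in decreasing order*, using two actions. Let $C_g$ be the condition that $b_g$ is what gate $g$ computes from the values claimed for its arguments. The condition $C_{N-1}$ also requires $b_{N-1}=1$.

Besides $r_0$, the register takes values $(j)$ and $(j,g,\tau)$. Here $j\le N$ is the number of claims still to come, $g$ is a gate under inspection, and $\tau$ has three bits. The action `init` leads to $(N)$. At $j=0$ all actions are rejected. At $j\ge1$, an action claims $b_{j-1}$ and decrements $j$.

At a value $(j)$, if the old coin is true, this step also begins the inspection of $g=j-1$. From this step on, $\tau$ records the claims for $g$ and its arguments, and later coins are ignored. The accepting values are $(0)$ and those $(0,g,\tau)$ whose record satisfies $C_g$.

The values $(0)$ and $(j,g,\tau)$ are settled. Let $c$ hold $(j)$ with $j\ge1$. By induction on $j$, the nonempty plans in $L(c)$ are the words $b_{j-1}\cdots b_0$ that satisfy

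- $C_{j-1}$, if the coin is true in $c$;
- $C_0,\dots,C_{j-2}$, if the coin is false in $c$;
- $C_0,\dots,C_{j-1}$, if the coin is open.

In the first case, the first step leads deterministically to a settled value, so $c$ is small. In the other two cases there are at most two such words, because $C_0,\dots,C_{j-2}$ determine $b_0,\dots,b_{j-2}$. This is the purpose of the decreasing order.

Likewise, $L_0$ consists of one plan of length $N+1$ if the output gate has value $1$, and is empty otherwise. A language with at most two nonempty words, each of length at most $N+1$, has at most $2N+3\le2^{k+2}$ nonempty residuals. Hence all knowledge states are small.

(3) We follow the idea of [7, Theorem 5.6], where each world follows one tape cell. Let $M$ be a nondeterministic one-tape machine that uses $2^m$ cells on a given word. In its accepting state, its only move leaves the configuration unchanged.

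Besides $r_0$, the values are tuples $(p,\sigma,h,q)$ of a cell number, the content of that cell, the head position and the control state. The action `init` reads $m$ new coins as $p$ and loads the other components from the initial configuration.

Every transition of $M$ is an action. It is rejected if it does not apply to $q$, if it moves the head off the tape, or if $h=p$ and it does not read $\sigma$. Otherwise it updates $h$ and $q$, and it overwrites $\sigma$ if the head was at $p$.

By induction on $|u|$, the plan $\texttt{init}\,u$ never gets stuck iff $u$ is a computation of $M$. In that case the reachable values describe the resulting configuration, one for each cell. Thus $L_0$ consists of the accepting computations, preceded by `init`. Only `init` reads the coins, so all values other than $r_0$ are settled. □

**Theorem 4.9** *Encodable Planning is PSPACE-hard for deterministic domains, EXPTIME-hard for cubical domains with one nondeterministic fluent, and UEXP-hard in general. This holds even if a deterministic encoding with $2n+1$ fluents is promised.*

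**Proof.** Use $c_0$ as the initial knowledge state. For $\Pi_1$ take $i=2^k$, which the idle action permits. For $\Pi_2$ take $i=N+1$. In both cases the promise follows from $(*)$.

For the last claim, apply $\Pi_3$ to an unambiguous machine with running time at most $2^m$, and take $i=2^m+1$. Then $L_0$ is empty or has the form $\texttt{init}\,u\,a^*$, with $|u|\le2^m$ and a single idle transition $a$. So the knowledge states holding $r_0$ are small too, and $(*)$ applies. □

If $\Pi_3$ reads $p$ from inputs instead of coins, its domain is deterministic and $L_0$ is unchanged. For an unambiguous machine, the construction in Lemma 4.1 still encodes $L_0$ with $O(n)$ fluents. Hence planning is UEXP-hard even in deterministic domains if an encoding is promised only for the given initial knowledge state.

**Theorem 4.10** *Encoding Existence is PSPACE-hard for deterministic domains, EXPTIME-hard for cubical domains, and EXPSPACE-hard in general.*

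**Proof.** Let $\Pi$ be one of the three programs. We extend it to a program $\Pi^*$ with $\ell$ inputs, read as a number $x<2^\ell$. The action `init` also stores $x$ in the register, and the old actions otherwise work as before.

A new action `sep` is allowed exactly when the old part of the register is accepting. After `sep`, the plan must spell a binary word of length $2^{\ell+1}$, using two new actions. The program counts the letters, remembers the letter at position $x$, and compares it with the letter at position $2^\ell+x$. It accepts only at the end of this word, and only if the two letters agree.

Let $\mathit{Eq}(x)$ be the set of words that pass this test. It has at most $2^{\ell+3}$ nonempty residuals. Give the new register a width $k^*\ge k+\ell+2$, and let $n^*$ be the number of fluents of $W(\Pi^*)$. This domain is deterministic or cubical whenever $W(\Pi)$ is.

All values after `sep` are settled. Suppose that $c$ holds $(r,x)$, where $r\ne r_0$ is an old value. Then its nonempty secure plans form the language
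$$L(c')\cdot\texttt{sep}\cdot\mathit{Eq}(x).$$
Here $c'$ is a knowledge state of $W(\Pi)$ that holds $r$, has the coin literals of $c$, and contains `done` iff $r$ is accepting. By Lemma 4.8, $c'$ is small. So $L(c)$ has at most $2^{k+2}+2^{\ell+3}+1\le2^{k^*+2}$ nonempty residuals, and $c$ is small.

If $c$ holds the start value, its nonempty secure plans form
$$L_0\cdot\texttt{sep}\cdot\bigcap_{x\text{ compatible with }c}\mathit{Eq}(x),$$
where $L_0$ refers to $\Pi$. If $L_0=\emptyset$, then all knowledge states are small, and $(*)$ gives a deterministic encoding with $2n^*+1$ fluents.

If $L_0\ne\emptyset$, leave all inputs open. The intersection is then $\{vv\mid v\in\{0,1\}^{2^\ell}\}$, so there are at least $2^{2^\ell}$ nonempty residuals. Choose the least $\ell$ with $2^{2^\ell}>3^{2n^*+1}$. This takes polynomial time, since $n^*$ is polynomial in $\ell$ and the size of $\Pi$.

By Lemma 4.1, $W(\Pi^*)$ has a deterministic encoding with $2n^*+1$ fluents iff $L_0=\emptyset$. The claim follows from Lemma 4.8, as the three complexity classes are closed under complement. □

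**Theorem 4.11** *Encoding Checking is PSPACE-hard for deterministic domains and EXPSPACE-hard in general.*

**Proof.** Let $\Pi$ be $\Pi_1$ or $\Pi_3$. Obtain $\Pi'$ by always rejecting `init` and removing the coins, and put $E=W(\Pi')$. No `if` part of a causation rule of $E$ contains default negation, so $E$ is deterministic on all knowledge states.

If $c$ holds $r$, let $\iota(c)$ consist of a complete state holding $r$. If $c$ holds no value, let it consist of a complete state with a wrong parity. In both cases, make `done` true iff it belongs to $c$.

If $c$ does not hold $r_0$, then $E$ accepts exactly $L(c)$ from $\iota(c)$. If $c$ holds $r_0$, it accepts $L(c)\cap\{\varepsilon\}$. Thus $E$ and $\iota$ encode $W(\Pi)$ iff $L_0=\emptyset$. □

This completes Table 1. Finally, we show that allowing nondeterministic encodings makes Theorem 4.5 exponentially stronger. In particular, deterministic automata could not replace the linear representations in its proof.

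**Proposition 4.12** *There are deterministic domains of size polynomial in $\ell$ that have an encoding with $O(\ell)$ fluents, but whose deterministic encodings need $\Omega(2^\ell)$ fluents.*

**Proof.** Use a program without coins and with $\ell$ inputs, read as a number $x$. The action `init` loads $(x,h,y)=(x,0,0)$, where $h$ is an $\ell$-bit pointer and $y$ is a bit. There is an action to flip each bit of $h$. The action `mark` sets $y$ to $1$ if $h=x$. The action `check` rejects if $h=x$ and $y=0$. Otherwise it leads to the only accepting value, at which all actions are rejected. All values except $r_0$ are settled.

Let $c$ hold $r_0$. A plan $\texttt{init}\,u\,\texttt{check}$, where $u$ consists of flips and marks, is secure iff its final pointer value has been marked or is incompatible with the input literals of $c$. If all inputs are open, different sets of marked values give different nonempty residuals. So a deterministic encoding needs $3^f\ge2^{2^\ell}$.

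Let $K(t,y)$ be the set of plans $\texttt{init}\,u\,\texttt{check}$ in which $u$ takes $(t,0,y)$ to $(t,t,1)$. Then
$$L(c)\setminus\{\varepsilon\}=\bigcup_{t<2^\ell}K(t,y_t),$$
where $y_t=1$ iff $t$ is incompatible with $c$.

The languages $K(t,y)$, the language $\{\varepsilon\}$, and the languages of the knowledge states not holding $r_0$ have $2^{O(\ell)}$ residuals in total. The construction in Lemma 4.1 realizes all of them in one domain with $O(\ell)$ fluents. Sets $\iota(c)$ with several members provide the required unions. □

## 5 Related Work

### 5.1 Planning with States of Knowledge

The closest work is that of Palacios and Geffner [12]. They translate deterministic conformant problems into classical ones, with a translation that is complete and of polynomial size for bounded conformant width. Bonet and Geffner [3] define a width for nondeterministic problems and track beliefs at a cost exponential in it. Son and Tu [15] give a sufficient condition for the completeness of three-valued reasoning, and use it to choose the fluents on which to split cases.

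Each of these results analyzes a specified representation of knowledge. Theorems 4.5 and 4.6 instead apply whenever any encoding in the sense of Definition 2.2 has few fluents, including domains such as Example 2.2 in which all fluents interact. Theorem 4.7(a) is an exact correctness test for arbitrary deterministic encodings. Our algorithms establish complexity bounds, and we make no claim that they compete with those planners in practice.

### 5.2 Planning Complexity

Without a length bound, conformant planning is EXPSPACE-complete [8, 14]. The NEXPTIME bound for binary lengths is from [7]. Nebel [11] studies whether one planning formalism can be compiled into another, whereas our problems concern individual domains. We are not aware of earlier bounds for conformant planning that assume only the existence of an encoding with few fluents and arbitrarily many rules.

### 5.3 Automata and Learning

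The tools behind our upper bounds are known. Lemma 4.3 uses the rectangle argument of [1], and Lemma 4.4 is a variant of the parallel minimization in [9]. Alternating products with minimization is familiar from decision diagrams [4]. The learner in Theorem 4.6 follows [2], and Vardhan et al. [16] answer equivalence queries in verification by testing a fixpoint equation. What we add is that an encoding for all initial knowledge states bounds the rank of every function in the self-reduction of Lemma 4.2, together with the resulting algorithms and the lower bounds.

## 6 Conclusion

For deterministic propositional domains, nobody has to write the knowledge-state encoding. If one with polynomially many fluents exists for all initial states of knowledge, then secure plans can be computed in polynomial space from the world-state description alone. For cubical domains the same promise gives exponential time, and the problem is EXPTIME-complete.

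Two questions remain open. For general domains, Encodable Planning is UEXP-hard and in NEXPTIME, and we have not determined its exact complexity. Also, our results on existence and checking concern deterministic encodings only. By Proposition 4.12, nondeterministic encodings can have exponentially fewer fluents, and the complexity of finding them is not settled here.
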